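\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof for Optimal Private Signaling\\ in Spatial Resource Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-location, two-state information design problem of Yang, Iyer and Frazier, in which a principal advises $N$ agents whether to pay a cost and compete for an uncertain resource. Their main theorem on private signaling computes a welfare-maximizing mechanism in polynomial time, by solving a linear program in $N^2$ marginal probabilities and then sampling a set of agents with those marginals. We give a short, self-contained proof of the full theorem. One pair of identities gives both optimality and persuasiveness, and one rounding formula, Madow's systematic sampling, gives the set. We also show by a three-agent example that their theorem on equilibria under public signaling is false as stated: a mixed equilibrium can have higher welfare than the threshold equilibrium. We prove that statement for pure equilibria, and a corrected bound for mixed equilibria under their convexity assumptions.
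\end{abstract}

\section{Introduction}

A ride-hailing platform may know that demand is high in a neighborhood before its drivers do. If it tells nobody, rides go unserved. If it tells everybody, more drivers may make the trip than the demand justifies. It can do better by advising only some drivers to go, provided that each driver is willing to follow the advice she gets.

Which drivers should it choose? A policy is a probability distribution over exponentially many groups. Yang, Iyer and Frazier \cite{yif} showed that, with two locations, an optimal policy can nevertheless be computed efficiently. Our purpose is to prove their theorem with as little machinery as possible.

\subsection{Overview of Model and Main Results}

There are $N$ agents, each deciding whether to move to a location where a resource is either present or absent. A mover pays her own nonnegative cost and receives a share that depends on the number of movers. The principal knows whether the resource is present and sends signals to maximize expected social welfare.

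In Section~\ref{sec:private} we reprove the main theorem on private signaling \cite[Theorem~1]{yif}, with the same linear program. The original proof has four stages. It invokes the revelation principle to obtain a program of exponential size, modifies mechanisms so that nobody moves when the resource is absent, and rewrites the program in marginal probabilities. It then realizes the marginals by the elimination procedure of Till\'e \cite{tille}, which repeatedly rescales and truncates probabilities and whose correctness is cited.

We replace the first three stages by two identities that hold for any random set of movers. The cost wasted when the resource is absent appears in them as a single nonnegative term. Dropping that term bounds the welfare of every mechanism, and setting it to zero attains the bound. We replace the fourth stage by the formula
\[
a_i=\lfloor x_i+U\rfloor-\lfloor x_{i-1}+U\rfloor ,
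\]
where the $x_i$ are partial sums of marginals and $U$ is uniform. Its verification takes three lines. The only outside result we use is that linear programs can be solved in polynomial time \cite{khachiyan}. The argument also covers zero marginals, whereas \cite[Lemma~3]{yif} is stated for positive ones.

The other theorem in that paper \cite[Theorem~2]{yif} asserts that, after a public signal, a certain threshold equilibrium has the highest welfare among all equilibria. In Section~\ref{sec:public} we give a counterexample and prove two weaker statements in its place. Section~\ref{sec:private} does not depend on this material.

\subsection{Related Work}

The model belongs to Bayesian persuasion \cite{kg}, and the incentive inequalities we use are the obedience conditions of Bergemann and Morris \cite{bm}. The choice of marginals, the linear program, and the observation that nobody should move when the resource is absent are all due to \cite{yif}. Our identities condense their Lemmas~1 and~2.

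The closest later work is that of Zhou, Nguyen and Xu \cite{znx}, who treat singleton congestion games with a constant number of resources. For private signaling they characterize the feasible marginals and develop a sampling algorithm that generalizes Till\'e's. Their result is more general than the one proved here. For public signaling they consider only pure equilibria, so our counterexample does not affect their results. Shaki, Gan and Kraus \cite{sgk} study persuasion with externalities when there are few types of agents. With complete information, Papadimitriou and Roughgarden \cite{pr} and Jiang and Leyton-Brown \cite{jlb} compute optimal correlated equilibria of anonymous games through separation oracles and the ellipsoid method. The present proof needs no duality, separation oracle or iterative decomposition.

The rounding formula is not new. It is the systematic sampling of Madow \cite{madow}, used in security games under the name comb sampling \cite{tsai}, where its small support has also been observed \cite{xu}. Our contribution to the private signaling theorem is the short proof assembled from these ingredients.

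\section{Model and Preliminaries}

\subsection{Model}

The model is that of \cite{yif}. The resource level is $\theta\in\{0,1\}$. Each agent $i\in[N]=\{1,\dots,N\}$ either moves ($a_i=1$) or stays ($a_i=0$), and $S=\{i:a_i=1\}$ is the set of movers. We are given a sharing function $F:[N]\to\mathbb{R}_+$ and moving costs $0\le r(1)\le\dots\le r(N)$. Staying pays zero, and moving pays agent $i$
\[
g_i=\theta F\bigl(|S\cup\{i\}|\bigr)-r(i).
\]
Note that $g_i$ is determined by $\theta$ and the actions of the other agents. The utility of agent $i$ is $a_ig_i$, and the social welfare is $\sum_i a_ig_i$.

The following standing assumption of \cite{yif} is needed only in Section~\ref{sec:public}.

\begin{assumption}\label{as:F}
$F$ is nonincreasing and convex on $[N]$. The total $nF(n)$, taken to be $0$ at $n=0$, is nondecreasing and concave on $\{0,\dots,N\}$.
\end{assumption}

\subsection{Information structure}

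The state has a common prior $\mu$. We assume $\mu(1)>0$, since otherwise it is optimal for everyone to stay. A \emph{signaling mechanism}, announced in advance, draws signals $(s_1,\dots,s_N)$ from a distribution that depends on $\theta$. Agent $i$ sees only $s_i$. The mechanism is \emph{public} if the $N$ signals always coincide.

\subsection{Strategies and equilibrium}

After seeing $s_i$, agent $i$ moves with some probability $\sigma_i(s_i)$, using her own independent randomness.

\begin{definition}
The profile $\sigma$ is an \emph{equilibrium} if, for every agent $i$ and every signal $s_i$ she can receive, $\sigma_i(s_i)=1$ when $\expec[g_i\mid s_i]>0$ and $\sigma_i(s_i)=0$ when $\expec[g_i\mid s_i]<0$.
\end{definition}

A mechanism whose signals are the recommendations ``move'' and ``stay'' is \emph{persuasive} if following them is an equilibrium. It is \emph{optimal} if, in addition, no equilibrium of any mechanism has higher expected social welfare.

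\section{Private Signaling Mechanism}\label{sec:private}

We say that a random set $S\subseteq[N]$ has \emph{marginals} $p=(p_{ik})_{i,k\in[N]}$ if $p_{ik}=\prob(i\in S,\ |S|=k)$. For any array $p$, put
\[
q_k=\frac1k\sum_{i=1}^N p_{ik}\quad(k\in[N]),\qquad q_0=1-\sum_{k=1}^Nq_k,\qquad p_{i0}=0,
\]
and define
\[
M_i(p)=\sum_{k=1}^{N}p_{ik}\bigl(F(k)-r(i)\bigr),\qquad
D_i(p)=\sum_{k=0}^{N-1}(q_k-p_{ik})\bigl(F(k+1)-r(i)\bigr).
\]
In this notation, the program (LP.2) of \cite{yif} is
\begin{align}
\max_p\quad&\sum_{i=1}^N M_i(p)\tag{LP}\label{lp}\\
\text{s.t.}\quad& M_i(p)\ge0,\qquad \mu(1)D_i(p)\le\mu(0)r(i), && i\in[N],\label{eq:incentive}\\
& q_0\ge0,\qquad 0\le p_{ik}\le q_k, && i,k\in[N].\label{eq:valid}
\end{align}

The first lemma relates this program to the game. It makes no assumption about how the agents behave. All proofs are in Appendix~\ref{ap:proofs}.

\begin{lemma}\label{lem:identities}
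Let $S\subseteq[N]$ be any random set, jointly distributed with $\theta$. Let $p$ be its marginals conditional on $\theta=1$, and let $c_i=r(i)\,\prob(\theta=0,\ i\in S)\ge0$. Then $p$ satisfies \eqref{eq:valid}, and
\begin{equation}\label{eq:identities}
\expec[a_ig_i]=\mu(1)M_i(p)-c_i,\qquad
\expec[(1-a_i)g_i]=\mu(1)D_i(p)-\mu(0)r(i)+c_i .
\end{equation}
\end{lemma}

Conversely, every array satisfying \eqref{eq:valid} arises from a random set. Algorithm~\ref{alg} chooses the size $k$, cuts an interval of length $k$ into one piece per agent, shifts it at random, and selects the agents whose pieces contain an integer.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{an array $p$ satisfying \eqref{eq:valid}.}
Draw $k\in\{0,\dots,N\}$ with probability $q_k$, and independently draw $U$ uniformly from $[0,1)$.\;
Set $x_0=0$ and $x_i=x_{i-1}+p_{ik}/q_k$ for $i\in[N]$.\;
Set $a_i=\lfloor x_i+U\rfloor-\lfloor x_{i-1}+U\rfloor$ for $i\in[N]$, and return $S=\{i:a_i=1\}$.\;
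\caption{Systematic sampling of the movers.}\label{alg}
\end{algorithm}

\begin{lemma}[after Madow \cite{madow}]\label{lem:sample}
If $p$ satisfies \eqref{eq:valid}, the set returned by Algorithm~\ref{alg} has marginals $p$.
\end{lemma}

The two lemmas give the main theorem.

\begin{theorem}[{Yang, Iyer and Frazier \cite[Theorem~1]{yif}}]\label{thm:private}
Let $F$ be arbitrary, let the costs be nonnegative, and let $\mu(1)>0$. Then \eqref{lp} has an optimal solution, and for every optimal solution $p^*$ the following mechanism is persuasive and optimal. If $\theta=0$, tell everyone to stay. If $\theta=1$, draw a set with marginals $p^*$, and privately tell its members to move and the others to stay.

The set can be drawn by Algorithm~\ref{alg}. For rational data, the resulting mechanism can be computed in polynomial time as an explicit distribution over at most $N^2+1$ sets.
\end{theorem}

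\textbf{Remark.} The theorem allows any way of drawing a set with marginals $p^*$. It therefore covers the sampling algorithm of \cite{yif}, whichever fixed-size sampler is used inside it.

\section{Public Signaling Mechanism}\label{sec:public}

\subsection{Equilibrium structure}

After a public signal the agents share a belief $\beta$ that $\theta=1$, and a strategy profile is a vector $\sigma\in[0,1]^N$ of moving probabilities. Put
\[
G(n)=\beta F(n),\qquad w(n)=nG(n)-\sum_{i\le n}r(i)\qquad(n\in[N]),
\]
with $w(0)=w(-1)=0$. Let $t$ be the largest $i\in[N]$ with $G(i)>r(i)$, or $0$ if there is none. The profile in which exactly the first $t$ agents move is an equilibrium with welfare $w(t)$. We call it the \emph{threshold equilibrium}.

Theorem~2 of \cite{yif} asserts that, under Assumption~\ref{as:F}, no equilibrium has welfare above $w(t)$. This fails when agents can randomize.

\begin{proposition}\label{prop:counter}
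Let $N=3$, $\beta\in(0,1]$, $r=(1,18,19)$ and $F=(30,20,15)/\beta$. Assumption~\ref{as:F} holds and $w(t)=21$, but $\sigma=(1,\frac15,\frac25)$ is an equilibrium with welfare $23.4$.
\end{proposition}

The gap is in the proof of Lemma~6 in Appendix~A of \cite{yif}. Writing $K$ for the number of movers, that proof passes from $\expec K+1>t$ to $\expec K\ge t$, although $\expec K$ need not be an integer. In our example $\expec K=8/5$ and $t=2$. Without that step, their argument by Jensen's inequality gives part (b) of the next theorem.

\begin{theorem}\label{thm:public}
Fix a common belief $\beta\in[0,1]$.
\begin{enumerate}
\item[(a)] If $F$ is nonincreasing, every pure equilibrium has welfare at most $w(t)$.
\item[(b)] Under Assumption~\ref{as:F}, every equilibrium has welfare at most $\max\{w(t-1),w(t)\}$.
\end{enumerate}
\end{theorem}

\textbf{Remark.} The term $w(t-1)$ can be approached. Take $G=(30,20,15)$ and $r=(1,\,20-5\varepsilon,\,20-5\varepsilon)$ with $0<\varepsilon<1$. Then $t=2$, and $(1,\varepsilon,\varepsilon)$ is an equilibrium. As $\varepsilon\to0$, its welfare tends to $w(1)=29$, while $w(2)$ tends to $19$.

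\subsection{Optimal public signaling}

Each feasible point of the public signaling program in \cite[Section~4.2]{yif} describes a public mechanism followed by pure equilibria. This restriction can lose welfare even after the mechanism is optimized.

\begin{proposition}\label{prop:mechanism}
Let $N=3$, $r=(1,18,19)$, $\mu(1)=100/101$ and $F=1.01\cdot(30,20,15)$. Every public mechanism followed by pure equilibria has expected welfare below $22$, whereas revealing nothing admits an equilibrium with welfare $23.4$.
\end{proposition}

\section{Discussion}

The proof of Theorem~\ref{thm:private} rests on two features of the model. Payoffs depend on the other agents only through their number, so welfare and incentives are linear in the marginals. There are only two actions, so once the number of movers is fixed, realizing the marginals is a rounding problem on a line.

For public signaling, Theorem~\ref{thm:public} justifies threshold equilibria when the agents play pure strategies. We do not determine the best mixed equilibrium, or the complexity of optimal public signaling when the principal may select mixed equilibria.

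\appendix

\section{Proofs}\label{ap:proofs}

\subsection{Private signaling}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:identities}}]
Summing $p_{ik}$ over $i$ counts each set of size $k$ exactly $k$ times. Hence, for $0\le k\le N$,
\[
q_k=\prob(|S|=k\mid\theta=1),\qquad q_k-p_{ik}=\prob(i\notin S,\ |S|=k\mid\theta=1).
\]
This gives \eqref{eq:valid}. It also shows that the event $\theta=1$ contributes $\mu(1)M_i(p)$ and $\mu(1)D_i(p)$ to the two expectations. On the event $\theta=0$ we have $g_i=-r(i)$, so that event contributes $-c_i$ and $-\mu(0)r(i)+c_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
The $q_k$ are nonnegative and sum to one. Condition on the drawn $k$, so that $q_k>0$ and $x_N=k$. Since $0\le x_i-x_{i-1}\le1$, each $a_i$ is $0$ or $1$. Their sum telescopes to $\lfloor k+U\rfloor-\lfloor U\rfloor=k$, so $|S|=k$. Since $\expec\lfloor x+U\rfloor=x$ for every real $x$, agent $i$ is selected with probability $x_i-x_{i-1}=p_{ik}/q_k$. Multiplying by $q_k$ gives the claim. A size with $q_k=0$ is never drawn, and for it $p_{ik}=0$ by \eqref{eq:valid}.
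\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:private}}]
The feasible region is closed and bounded. It is nonempty: let $m$ be the largest $i$ with $F(i)>r(i)$, or $0$ if there is none. The marginals of the fixed set $\{1,\dots,m\}$ then have $M_i\ge0\ge D_i$ for all $i$. So an optimal solution $p^*$ exists. Let $V$ be its value.

\emph{Upper bound.} Let $S$ be the set of movers in any equilibrium of any mechanism, and take $p$ and $c_i$ as in Lemma~\ref{lem:identities}. Given $s_i$, the action $a_i$ is independent of $g_i$. Agent $i$ moves only when $\expec[g_i\mid s_i]\ge0$ and stays only when $\expec[g_i\mid s_i]\le0$. Averaging over $s_i$ gives
\begin{equation}\label{eq:obey}
\expec[a_ig_i]\ \ge\ 0\ \ge\ \expec[(1-a_i)g_i].
\end{equation}
Since $c_i\ge0$, \eqref{eq:identities} and \eqref{eq:obey} imply \eqref{eq:incentive}. Thus $p$ is feasible, and the expected welfare is
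\[
\sum_i\expec[a_ig_i]\le\mu(1)\sum_iM_i(p)\le\mu(1)V.
\]

\emph{Attainment.} The mechanism in the theorem exists by Lemma~\ref{lem:sample}. Suppose the agents follow it. Then every $c_i$ is zero, so by \eqref{eq:identities} the expected welfare is $\mu(1)V$, and \eqref{eq:incentive} implies \eqref{eq:obey}. The signal of agent $i$ is now $a_i$ itself, so \eqref{eq:obey} says exactly that each recommendation she can receive is a best response. The mechanism is therefore persuasive and optimal.

\emph{Running time.} The program has $N^2$ variables and $O(N^2)$ constraints, so a rational optimal solution can be found in polynomial time \cite{khachiyan}. For each $k\ge1$ with $q_k>0$, the output of Algorithm~\ref{alg} changes only when $U$ crosses one of the points $(-x_i)\bmod1$ with $0<i<N$. These points cut $[0,1)$ into at most $N$ intervals. Listing the output on each interval, with probability $q_k$ times its length, and the empty set with probability $q_0$, gives the explicit distribution.
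\end{proof}

\subsection{Public signaling}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
The sequence $G=(30,20,15)$ is decreasing and convex, and the totals $0,30,40,45$ are increasing and concave. As $20>18$ and $15<19$, we have $t=2$ and $w(2)=40-19=21$.

Under $\sigma$, the expected shares of agents $2$ and $3$ if they move are
\[
\tfrac35\cdot20+\tfrac25\cdot15=18=r(2),\qquad \tfrac45\cdot20+\tfrac15\cdot15=19=r(3).
\]
Both are indifferent and have utility zero. Agent $1$ has utility
\[
\tfrac{12}{25}\cdot30+\tfrac{11}{25}\cdot20+\tfrac{2}{25}\cdot15-1=23.4>0.
\]
So $\sigma$ is an equilibrium with welfare $23.4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:public}}]
Let $K$ be the number of movers in an equilibrium. Since the costs are sorted, the welfare is at most $\expec\,w(K)$. For $t\le n<N$, monotonicity of $G$ gives
\[
w(n+1)-w(n)\le G(n+1)-r(n+1)\le0,
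\]
so $w$ is nonincreasing from $t$ onward. If the first $t$ agents all move with certainty, then $K\ge t$ and both claims follow. Otherwise some agent $j\le t$ stays with positive probability. The number $K'\le K$ of movers other than $j$ then satisfies
\begin{equation}\label{eq:stay}
\expec\,G(K'+1)\le r(j)\le r(t)<G(t).
\end{equation}

(a) In a pure equilibrium $K'$ is a fixed integer. By \eqref{eq:stay}, $K'+1>t$, so $K\ge t$ and $w(K)\le w(t)$.

(b) Extend $G$ to $[1,N]$ and $w$ to $[0,N]$ by linear interpolation. Then $G$ is convex and nonincreasing, and $w$ is concave. Jensen's inequality and \eqref{eq:stay} give $G(\expec K'+1)<G(t)$, so $\expec K\ge\expec K'>t-1$. Since $w$ is linear on $[t-1,t]$ and nonincreasing on $[t,N]$, a second application of Jensen's inequality gives
\[
\expec\,w(K)\le w(\expec K)\le\max\{w(t-1),w(t)\}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mechanism}}]
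Revealing nothing gives the game of Proposition~\ref{prop:counter}. Now take any public mechanism, let $\beta$ be its random posterior, and put $y=1.01\beta$. Then $0\le y\le1.01$, $\expec y=1$ and $G=y\cdot(30,20,15)$.

Apply Theorem~\ref{thm:public}(a) after each signal. If $y>0.9$, then $t=2$ and a pure equilibrium has welfare at most $40y-19\le21.4$. If $y\le0.9$, then $t\le1$ and the welfare is at most $\max\{0,30y-1\}\le26$. Markov's inequality for $1.01-y$ gives $\prob(y\le0.9)\le0.01/0.11=1/11$. The expected welfare is therefore at most $21.4+4.6/11<22$.
\end{proof}

\end{document}
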